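# Gradient Descent Can Tear a Surface: Sharp Metric Error at Zero Loss for Wide ReLU² Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

One can search for a surface with a prescribed metric by minimizing the squared residual of the isometric embedding equations at $N$ sample points. Feng, Li, Panageas and Wang (2023) analyzed this method for two-layer ReLU² networks without biases and samples on the unit circle, assuming that training starts near a zero of the loss. We show that, for samples on an arc, this assumption can be dropped for the loss but not for the embedding. With sufficiently large width and small steps, randomly initialized gradient descent reaches zero loss with high probability. Yet the learned metric can be wrong by order $N^2$ between the samples, and this order is optimal. In our examples the surface and the sampling density stay fixed as $N$ grows through even values. The failure has probability arbitrarily close to one for a steep round paraboloid with clustered samples. It has probability bounded away from zero for an analytic surface with equally spaced samples. The main tool is a theorem showing that locally chosen signs are frozen for all time, uniformly in $N$.

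## 1. Introduction

Over-parametrization explains why gradient descent can fit data with a non-convex model (Jacot et al., 2018; Du et al., 2019), and the explanation extends to linear PDEs (Luo & Yang, 2020). For a class of semilinear elliptic equations, training on the population residual converges to the solution (Sirignano et al., 2026). Feng et al. (2023) considered the fully nonlinear problem of embedding a surface as a graph. Their theorem gives exponential decay of the training loss when the initial predictions lie near one of its zeros, and they interpret this as solving the local embedding problem. The natural improvement would be a guarantee for the embedding from random initialization.

Small residuals at the samples are known to be insufficient in general. Doumèche et al. (2023) construct minimizing sequences whose true residual diverges, but these are not trajectories of an optimizer. Esteve-Yagüe et al. (2026) study spurious critical points and minimizing sequences of the continuous residual. Experiments show overfitting to the samples (Andersen & Matsubara, 2026) and folds that sharpen during training (Jimenez et al., 2026). In regression, inconsistency has been proved when training stalls (Holzmüller & Steinwart, 2022) and when noise is interpolated (Rakhlin & Zhai, 2019). None of this decides whether the implicit bias of gradient descent selects the right surface from smooth, noiseless data.

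We prove that it need not, in the model of Feng et al. (2023) with samples on an arc. The metric determines the gradient of the graph only up to sign. Gradient descent can choose opposite signs on two parts of the arc and keep them forever. It then reaches zero loss by making a jump of fixed height between two adjacent samples, which we call a *tear*. The resulting metric error has order $N^2$, whereas the same network with the correct signs has error $O(N^{-1/2})$. These statements hold for all sufficiently large widths and small steps, with thresholds depending on $N$.

The difficulty is to keep the probability of a tear from vanishing as $N$ grows. Reversing one sign requires only $O(1/N)$ of the average loss, so no energy barrier stops a sign boundary from crossing the arc one sample at a time. We show that such a crossing must dissipate a fixed amount of average loss. Immobile phase boundaries are familiar in viscoelasticity (Pego, 1987), but we know of no such estimate for network training.

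## 2. Preliminaries

### 2.1. Over-parametrized Networks on an Arc

The network is
$$f(\mathbf x)=\frac1{\sqrt m}\sum_{r=1}^m a_r(\mathbf w_r\cdot\mathbf x)_+^2,\qquad \mathbf x\in\mathbb R^2 .$$
The weights $\mathbf w_r$ start as independent standard Gaussians, and the $a_r$ are fixed independent uniform signs, as in (Du et al., 2019). Feng et al. (2023) set $a_r=1$ in their appendix. That choice gives the same Gram matrix but an initial output of order $\sqrt m$, so we keep the signs.

Let $I=[-2\pi/5,2\pi/5]$, $\mathbf x(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf x^\perp=(-\sin\theta,\cos\theta)$. Since $f$ is 2-homogeneous, it is determined over the corresponding sector by its *profile* $F(\theta)=f(\mathbf x(\theta))$. On the arc,
$$\nabla f=2F\,\mathbf x+F'\,\mathbf x^\perp. \tag{1}$$
We write $\mathcal H^s$ for the $L^2$ Sobolev spaces.

### 2.2. Surfaces, Samples and Loss

The prescribed metric is $g_h=\mathbf I+\nabla h\nabla h^\top$, where $h$ is 2-homogeneous with profile $H\in C^2(I)$. The error of a network is measured in operator norm:
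$$\operatorname{Err}(f)=\max_{\theta\in I}\|g_f(\mathbf x(\theta))-g_h(\mathbf x(\theta))\|.$$

A *sampling density* is a positive step function $\rho$ on $I$ with integral one. The sample $\theta_k$ is its quantile of order $(k-1)/(N-1)$, for $1\le k\le N$. Put $\mathbf x_k=\mathbf x(\theta_k)$, $\mathbf u_k=\nabla f(\mathbf x_k)$ and $\mathbf v_k=\nabla h(\mathbf x_k)$. The loss is $L=\sum_kW(\mathbf u_k,\mathbf v_k)$, where
$$W(\mathbf u,\mathbf v)=(u_1^2-v_1^2)^2+(u_2^2-v_2^2)^2+2\kappa(u_1u_2-v_1v_2)^2 .$$
The case $\kappa=0$ is the loss of Feng et al. (2023). The case $\kappa=1$ also enforces the equation for $g_{12}$. We call the samples *nondegenerate* if every $\mathbf v_k$ has two nonzero coordinates (when $\kappa=0$) or is nonzero (when $\kappa=1$).

The weights $\mathbf w_r$ are trained by gradient descent with step $\gamma$. The iterates are $f^j$ and their limit is $f^\infty$. The phrase *for wide networks and small steps* means for all $m\ge m_0$ and $0<\gamma\le\gamma_0$. These thresholds may depend on everything fixed beforehand, including $N$.

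### 2.3. The Kernel Flow

The Jacobian of a neuron's spatial gradient with respect to its weight is
$$\mathbf J_{\mathbf x}(\mathbf w)=2\,\mathbb I_{\{\mathbf w\cdot\mathbf x\ge0\}}\big((\mathbf w\cdot\mathbf x)\mathbf I+\mathbf w\mathbf x^\top\big).$$
Let $\mathbf G(\mathbf x,\mathbf x')=\mathbb E[\mathbf J_{\mathbf x}\mathbf J_{\mathbf x'}^\top]$, which is continuous on the arc. The infinite-width dynamics is the *kernel flow*
$$\partial_t\nabla f(\mathbf x)=-\sum_k\mathbf G(\mathbf x,\mathbf x_k)\,\nabla_{\mathbf u}W(\mathbf u_k,\mathbf v_k). \tag{2}$$
On the samples it reads $\dot{\mathbf u}=-\mathbf G^\infty\nabla L(\mathbf u)$, where $\mathbf G^\infty=(\mathbf G(\mathbf x_k,\mathbf x_l))_{k,l}$.

By (1), the $k$th term of $L$ is a function $W_k$ of $(F(\theta_k),F'(\theta_k))$. We denote its two partial derivatives by $p_k$ and $q_k$.

## 3. Main Results

### 3.1. Gradient Descent from Random Initialization

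We first record the upper bounds.

**Proposition 3.1.** *Fix $\kappa\in\{0,1\}$, $h$, $\rho$ and $\varepsilon>0$. There is $C$ such that, for every $N\ge2$ with nondegenerate samples, the following holds for wide networks and small steps with probability at least $1-\varepsilon$. The weights converge, the loss tends to zero geometrically, and $\operatorname{Err}(f^\infty)\le CN^2$. If moreover $\nabla f^\infty(\mathbf x_k)=\mathbf v_k$ for all $k$, then $\operatorname{Err}(f^\infty)\le CN^{-1/2}$.*

Our main theorems say that the order $N^2$ is attained.

**Definition 3.2.** Gradient descent *tears* $(h,\rho)$ *with probability* $p$ if there are $c>0$ and $N_0$ with the following property. For every even $N\ge N_0$, for wide networks and small steps, with probability at least $p$ the iterates converge to a network of zero loss satisfying
$$\operatorname{Err}(f^\infty)\ge cN^2 .$$

**Theorem 3.3.** *Let $\kappa\in\{0,1\}$ and $\varepsilon>0$. For every sufficiently large $\Lambda$ there is a sampling density $\rho$ such that gradient descent tears $(\frac\Lambda2|\mathbf x|^2,\rho)$ with probability $1-\varepsilon$.*

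This paraboloid is itself a network with four neurons. The density is concentrated near $\pm\pi/3$. The next theorem uses equally spaced samples, and shows that early stopping does not help either.

**Theorem 3.4.** *Let $\kappa\in\{0,1\}$, let $\rho$ be uniform, and let*
$$h(\mathbf x)=\frac{x_1^2x_2^2}{|\mathbf x|^2}+\zeta|\mathbf x|^2$$
*with $\zeta>0$ sufficiently small. Gradient descent tears $(h,\rho)$ with some probability $p>0$. The event can be chosen so that also $\operatorname{Err}(f^j)\ge4\zeta^2$ for every $j\ge0$.*

For the complete system, the phenomenon occurs for a large class of surfaces.

**Theorem 3.5.** *Let $\kappa=1$. Suppose that $\nabla h\ne0$ on the arc and that $|H'|<4|H|$ at some point of $I$. Then there are $\rho$ and $p>0$ such that gradient descent tears $(h,\rho)$ with probability $p$.*

In all three theorems the error of order $N^2$ appears in $g_{11}$ or $g_{22}$, which both losses enforce. The population loss $\int_IW\,d\theta$ is also at least $cN^3$.

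### 3.2. Freezing of Signs under the Kernel Flow

The three theorems rest on the following estimate, whose threshold does not depend on the number of samples.

**Theorem 3.6.** *For all $c_0,\delta>0$ there is $\epsilon_0>0$ with the following property. Let $F_*\in\{H,-H\}$ and $n\ge1$. Suppose that $10n+1$ consecutive samples, relabelled $\theta_{-5n},\dots,\theta_{5n}$, are equally spaced. Suppose that at each of them*
$$(y,z)\cdot\nabla W_k\big(F_*(\theta_k)+y,\;F_*'(\theta_k)+z\big)\ge c_0(y^2+z^2)\qquad(|y|\le\delta,\ z\in\mathbb R). \tag{3}$$
*If the kernel flow starts with $L\le\epsilon_0^2n$ and $\|F-F_*\|_{C^1[\theta_{-5n},\theta_{5n}]}\le\epsilon_0$, then*
$$|F(t,\theta_k)-F_*(\theta_k)|<\delta\qquad\text{for all }t\ge0\text{ and }|k|\le2n .$$

Monotonicity of the loss is not enough here. The budget $\epsilon_0^2n$ allows order $n$ samples to change sign at once, and a sample that has changed sign can return to zero loss.

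The proof uses the spline structure of the kernel (compare Williams et al., 2019) to turn (2) into a nearest-neighbor system. It then combines a Caccioppoli inequality with a maximal function argument. Outside a small exceptional set, a sign boundary can advance by $r$ samples only by dissipating order $r$ of the loss, in a time window of rescaled length $r^{-2}$. Successive windows are disjoint, so these costs add up. Complete proofs are in the appendices.

## 4. Conclusion

In the model of Feng et al. (2023) on an arc, over-parametrization removes the locality assumption from the convergence of the loss. It cannot remove it from the recovery of the surface, where the worst-case metric error has exact order $N^2$. Our width thresholds are not explicit. We leave open the cases of networks with biases, two-dimensional sample sets and resampling during training.

## A. Proof of Proposition 3.1

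### A.1. Structure of the Kernel

Let $\psi(\theta)=(\cos\theta)_+^2$. On $2\pi$-periodic $\mathcal H^1$ functions define
$$\langle\phi,\Psi\rangle=\frac1\pi\int_0^{2\pi}(4\phi\Psi+\phi'\Psi'),\qquad T\phi(\theta)=\langle\psi(\theta-\cdot),\phi\rangle=\frac1\pi\,\psi*(4\phi-\phi'')(\theta).$$
A neuron with weight $|\mathbf w|\mathbf x(\alpha)$ has profile $|\mathbf w|^2\psi(\theta-\alpha)$. Differentiating in polar coordinates and using $\mathbb E|\mathbf w|^2=2$ shows that the tangent kernel for profiles is $\langle\psi(\theta-\cdot),\psi(\theta'-\cdot)\rangle$. Hence (2) is equivalent to
$$\partial_tF=-T\Psi,\qquad \Psi=\sum_k\big[p_k\psi(\theta_k-\cdot)+q_k\psi'(\theta_k-\cdot)\big]. \tag{4}$$
For arbitrary coefficients $p_k,q_k$ in (4),
$$\langle\Psi,\phi\rangle=\sum_k\big[p_k\,T\phi(\theta_k)+q_k\,(T\phi)'(\theta_k)\big]. \tag{5}$$
In particular $\dot L=-\|\Psi\|^2$ along the flow.

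For $\beta\in I$ put
$$Z(\beta)=\Psi(\beta+\tfrac\pi2)-\Psi(\beta-\tfrac\pi2)=\sum_k\operatorname{sgn}(\theta_k-\beta)\big[p_k\sin^2(\theta_k-\beta)+q_k\sin2(\theta_k-\beta)\big].$$
Let $I_k=(\theta_k,\theta_{k+1})$ and $P_k=\frac12(\sum_{j\le k}p_j-\sum_{j>k}p_j)$. Differentiation gives
$$Z''+4Z=-4P_k\ \text{ on }I_k,\qquad P_k-P_{k-1}=p_k,\qquad Z'(\theta_k^+)-Z'(\theta_k^-)=4q_k. \tag{6}$$
Since the arcs $I\pm\pi/2$ are disjoint,
$$\int_I(Z^2+Z'^2)\le2\pi\|\Psi\|^2. \tag{7}$$

**Lemma A.1.** *The map $T$ is bounded and onto $\mathcal H^2(I)$, and $\mathbf G^\infty$ is positive definite. As $m\to\infty$, the initial profile $F^0$ converges in law in $\mathcal H^2(I)$ to a Gaussian $\Gamma$ with full support. The vector $\mathbf u\in\mathbb R^{2N}$ associated with $\Gamma$ has a density.*

*Proof.* For $j\ne0,\pm2$, the Fourier coefficients of $\psi$ are
$$\hat\psi(j)=\frac{2\sin(j\pi/2)}{\pi j(4-j^2)}.$$
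The multiplier $2(4+j^2)\hat\psi(j)$ of $T$ is therefore $O(1/|j|)$, and it has exactly this order for odd $j$. Since $|I|<\pi$, every element of $\mathcal H^2(I)$ extends to a $\pi$-antiperiodic $\mathcal H^2$ function, which contains only odd frequencies. So $T$ is bounded and onto.

The quadratic form of $\mathbf G^\infty$ is $\|\Psi\|^2$ in the coordinates $(p,q)$. By (5) and surjectivity, it vanishes only when $p=q=0$.

The convergence of $F^0$ is the central limit theorem for independent, identically distributed, centered, square-integrable variables in a Hilbert space. A functional with zero variance annihilates all translates of $\psi$. It then annihilates all odd harmonics, so it is zero. Thus the covariance is injective, which gives full support and the density. □

### A.2. Convergence at Finite Width

The next two lemmas adapt the standard arguments for saddle avoidance (Lee et al., 2016) and lazy training (Du et al., 2019; Chizat et al., 2019). In both, the samples are fixed and nondegenerate.

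**Lemma A.2.** *Every trajectory of $\dot{\mathbf u}=-\mathbf G^\infty\nabla L$ converges to a critical point. The basins of the zeros of $L$ are open, and their union has full measure.*

*Proof.* The critical points of $W(\cdot,\mathbf v)$ are given by $u_i\in\{0,\pm v_i\}$ if $\kappa=0$, and by $\mathbf u\in\{0,\pm\mathbf v\}$ if $\kappa=1$. The Hessian is positive definite at the zeros and has a negative eigenvalue at the other critical points. So $L$ is coercive with finitely many critical points. Every trajectory therefore converges, and the zeros are attracting.

At every other critical point the linearized flow has an expanding direction. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose forward orbits remain near it lie in a $C^1$ submanifold of positive codimension. The preimages of this submanifold under the integer-time flow maps are null sets, and they cover its basin. □

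**Lemma A.3.** *Let $\varepsilon>0$. For wide networks and small steps, the following holds with probability at least $1-\varepsilon$. The kernel flow $F(t)$ started at $F^0$ converges on the samples to a zero $\mathbf u^*$ of $L$. The weights converge, $\mathbf u^j\to\mathbf u^*$ geometrically, and $\sup_j\|F^j-F(j\gamma)\|_{C^1(I)}\le\varepsilon$.*

*Proof.* By Lemmas A.1 and A.2, some compact subset $\mathcal K$ of the union of the basins of the zeros contains $\mathbf u^0$ with probability at least $1-\varepsilon/2$ for large $m$.

Let $\mathcal B$ be the set of weights with $\max_r|\mathbf w_r-\mathbf w_r^0|\le m^{-1/4}$. There is a sequence $\epsilon_m\to0$ such that, with probability tending to one, $\max_r|\mathbf w_r^0|\le\log m$ and
$$\Big\|\frac1m\sum_r\mathbf J_{\mathbf x}(\mathbf w_r)\mathbf J_{\mathbf x_k}(\mathbf w_r')^\top-\mathbf G(\mathbf x,\mathbf x_k)\Big\|\le\epsilon_m$$
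for all $\mathbf w,\mathbf w'\in\mathcal B$, all $k$ and all $\mathbf x$ on the arc. To see this, fix $\mathbf x$. The oscillation of a summand under perturbations of $\mathbf x$ and the two weights tends to zero almost surely with the size of the perturbation. It is dominated by $C(1+|\mathbf w_r^0|)^2$. Now cover the arc by finitely many small neighborhoods and apply the law of large numbers.

While the iterates stay in $\mathcal B$, integration along each step gives
$$\nabla f^{j+1}(\mathbf x)-\nabla f^j(\mathbf x)=-\gamma\sum_k\big(\mathbf G(\mathbf x,\mathbf x_k)+O(\epsilon_m)\big)\nabla_{\mathbf u}W(\mathbf u_k^j,\mathbf v_k).$$
Around each zero take a ball of small radius $r_0$ in the norm defined by $(\mathbf G^\infty)^{-1}$. For small $\gamma$ and $\epsilon_m$, each step inside this ball contracts the distance to the zero by a factor $1-c\gamma$. The flow contracts it exponentially. So after entering the ball, both move by $O(r_0)$ in $C^1(I)$.

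The flow from $\mathcal K$ reaches the ball of radius $r_0/2$ within a fixed time. Until then, Gronwall's inequality keeps the iterates within $O(\gamma+\epsilon_m)$ of it.

It follows that $\gamma\sum_j|\nabla L(\mathbf u^j)|$ is bounded independently of $m$ and $\gamma$. Each weight therefore travels a total distance $O(m^{-1/2}\log m)$. By induction the iterates never leave $\mathcal B$, and all the assertions follow. □

### A.3. The Upper Bounds

Choose $M\ge1$ so that $\|F^0\|_{\mathcal H^2}\le M$ with probability at least $1-\varepsilon/2$ for large $m$. Apply Lemma A.3 with parameter $\min(\varepsilon/2,N^{-1/2})$. It then suffices to treat the limit of the kernel flow.

This limit is $F^0+\Phi$, where $\Phi=T\Psi$ and $\Psi$ has the form (4). By (5), $\Psi$ has the least norm among all $\phi$ for which $T\phi$ has the same values and derivatives as $\Phi$ at the samples. By Lemma A.1 and the open mapping theorem, $\|\Psi\|\le C\|\Pi\|_{\mathcal H^2}$ for every $\Pi$ with these values and derivatives.

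Take $\Pi$ to be the piecewise cubic Hermite interpolant. Its data are bounded by $CM$, and the cells have length of order $1/N$. Hence $\|\Pi\|_{C^1}\le CMN$ and $\|\Psi\|\le CMN^2$.

Since $\psi'''+4\psi'=2\delta_{-\pi/2}-2\delta_{\pi/2}$, we have $\Phi'''+4\Phi'=\frac2\pi(4Z-Z'')$. By (6), $\Phi''''+4\Phi''=\frac{16}\pi Z'$ on each cell. Thus $\|\Phi''''\|_{L^2(I_k)}\le CMN^2$, by (7) and the boundedness of $T$. The Hermite remainder estimate gives
$$\|\Phi-\Pi\|_{C^1(I_k)}\le CN^{-5/2}\|\Phi''''\|_{L^2(I_k)}\le CM .$$
Therefore $\|F^0+\Phi\|_{C^1}\le CMN$, which proves the bound of order $N^2$.

If all signs are correct, take $\Pi=H-F^0$ instead. Then $F^0+\Phi-H$ is bounded in $\mathcal H^2(I)$ and vanishes with its derivative at every sample. Its $C^1$ norm is $O(N^{-1/2})$ by the Cauchy–Schwarz inequality. □

## B. Proof of Theorem 3.6

Here constants depend only on $c_0$, and we assume $\epsilon_0<\delta$. Intervals of indices are integer intervals contained in $(-5n,5n)$. The spacing in the block is $\ell\le1/(3n)$.

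### B.1. A Nearest-Neighbor System

Put $y_k=(F-F_*)(\theta_k)$, $z_k=(F-F_*)'(\theta_k)$ and
$$s_k=y_{k+1}-y_k-\tfrac12\tan\ell\,(z_k+z_{k+1}).$$
As a linear functional of $F-F_*$, this expression annihilates $1$, $\cos2\theta$ and $\sin2\theta$. It therefore vanishes on $\psi(\cdot-\alpha)$ unless $\alpha=\beta\pm\pi/2$ with $\beta\in I_k$. In that case its value is $\mp b_k(\beta)$, where
$$b_k(\beta)=\frac{\sin(\theta_{k+1}-\beta)\sin(\beta-\theta_k)}{\cos\ell}.$$
By (4), integration by parts and (6),
$$\dot s_k=\frac1\pi\int_{I_k}(4b_kZ+b_k'Z')=\frac1\pi\int_{I_k}b_k(4P_k+8Z)=\lambda(P_k+E_k).$$
Here $\lambda=\frac4\pi\int b_k$ is independent of $k$ and has order $\ell^3$, and $|E_k|\le2\sup_{I_k}|Z|$.

From now on use $\lambda t$ as the time variable, so that $\dot s_k=P_k+E_k$. For $|k|<5n$ define
$$e_k=\lambda^{-1}\int_{I_{k-1}\cup I_k}(Z^2+Z'^2).$$
By (7), $\sum_ke_k\le-C\dot L$.

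On each cell $Z'$ is a combination of $\cos2\beta$ and $\sin2\beta$. Rescaling the cell and using equivalence of norms gives
$$\sup_{I_k}\,(Z^2+Z'^2+\ell^2Z''^2)\le C\ell^{-1}\int_{I_k}(Z^2+Z'^2).$$
Together with (6), this yields
$$P_{k-1}^2+P_k^2\le Ce_k,\qquad E_{k-1}^2+E_k^2+q_k^2\le Cn^{-2}e_k. \tag{8}$$

Define a measure on the indices, and the dissipation in a time window, by
$$\mu(\{k\})=\int_0^\infty e_k\,dt+n^2s_k(0)^2,\qquad D(t',t)=\int_{\max(t',0)}^t\sum_ke_k .$$
The hypotheses give $|s_k(0)|\le C\epsilon_0/n$. So the total mass satisfies $|\mu|\le C\epsilon_0^2n$. By (8), for $0\le t'\le t$,
$$\sum_k|s_k(t)-s_k(t')|^2\le C(t-t')D(t',t). \tag{9}$$

Call an index $k$ *intact* at a given time if $|y_k|\le\delta$. Integrating (3) along rays gives $W_k\ge\frac{c_0}2(y_k^2+z_k^2)$ at intact indices. Hence at every time
$$\sum_{k\text{ intact}}(y_k^2+z_k^2)\le C\epsilon_0^2n. \tag{10}$$
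If all of $[i,j]$ is intact, the definition of $s_k$ and (10) give
$$\Big|y_j-y_i-\sum_{k=i}^{j-1}s_k\Big|\le C\epsilon_0\sqrt{(j-i)/n}. \tag{11}$$

**Lemma B.1.** *Let $i\le j$ and $1\le R\le n$ be integers. If all of $J=(i-R,j+R)$ is intact throughout $[0,t]$, then*
$$\sum_{k=i}^{j-1}s_k(t)^2+\int_0^t\sum_{k=i}^jy_k^2\le CR^{-2}\mu(J).$$

*Proof.* Let $\chi_k=(1-\operatorname{dist}(k,[i,j])/R)_+$. Then
$$\frac12\frac d{dt}\sum_k\chi_k\chi_{k+1}s_k^2=\sum_k\chi_k\chi_{k+1}s_k(P_k+E_k).$$
Substitute the definition of $s_k$. By (6) and (8), the coefficient of $y_k$ is
$$\chi_k\big[\chi_{k-1}(P_{k-1}+E_{k-1})-\chi_{k+1}(P_k+E_k)\big]=-\chi_k^2p_k+O(\chi_k\sqrt{e_k}/R).$$
The coefficient of $z_k$ is $O(\chi_k\sqrt{e_k}/n)$. By (8), it can be written as $-\chi_k^2q_k+O(\chi_k\sqrt{e_k}/R)$. Using (3) and then Young's inequality, the derivative is at most
$$-c_0\sum_k\chi_k^2(y_k^2+z_k^2)+\frac CR\sum_k\chi_k(|y_k|+|z_k|)\sqrt{e_k}\le-\frac{c_0}2\sum_k\chi_k^2y_k^2+\frac C{R^2}\sum_{k\in J}e_k .$$
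Integrate in time. The initial term is at most $n^{-2}\mu(J)$. □

### B.2. The Cost of Moving a Sign Boundary

For $-5n<i\le-2n$, let $\tau(i)$ be the first time at which $\max_{i\le k\le2n}|y_k|=\delta$. This time is nondecreasing in $i$. Put $t^*=\tau(-2n)$. We must show that $t^*=\infty$.

Let $\eta>0$. Call $i\in[-4n,-3n]$ *good* if $\mu(J)\le\eta|J|$ for every interval $J$ containing $i$. The other indices of $[-4n,-3n]$ are covered by intervals violating this bound. A minimal subcover has overlap at most two, so there are at most $2|\mu|/\eta$ such indices.

We choose $\eta$ small in terms of $c_0$ and $\delta$. We then choose $\epsilon_0\le\sqrt\eta$ so small that
$$2|\mu|/\eta<n/2. \tag{12}$$
In particular, at least $n/2$ indices are good.

**Lemma B.2.** *Let $i$ be good, with $t=\tau(i)<t^*$. If $r\in[1,n]$ is real and $D(t-r^{-2},t)\le\eta r$, then*
$$\tau(i-\lceil r\rceil+1)<t-r^{-2}.$$

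*Proof.* Suppose that the conclusion fails. We show that $|y_k(t)|\le C\sqrt\eta$ for all $k\in[i,-2n]$. For small $\eta$ this contradicts $t=\tau(i)<t^*$.

*Indices far from $i$.* Let $R_0=\lceil r\rceil$, and let $R$ range over the numbers $2^jR_0\le n$ with $j\ge0$. The interval $[i,i+5R)$ lies in $[i,2n]$, so it is intact up to time $t$. Lemma B.1 and goodness give
$$\sum_{k=i+R}^{i+4R-1}s_k(t)^2+\int_0^t\sum_{k=i+R}^{i+4R}y_k^2\le\frac{C\eta}R. \tag{13}$$
By (11), the oscillation of $y(t)$ on $[i+R,i+4R]$ is at most $C\sqrt\eta$.

It remains to bound the mean $M_R$ of $y$ over $(i+R,i+2R]$. Put $d_R=M_R-M_{2R}$. By (13), $\int_0^td_R^2\le C\eta/R^2$.

Let $\omega_R=r^{-1/2}R^{-3/2}$, which is at most $r^{-2}$. If $t\ge\omega_R$, there is $t'\in[t-\omega_R,t]$ with $d_R(t')^2\le C\eta(r/R)^{1/2}$. Otherwise take $t'=0$, where $|d_R(0)|\le C\epsilon_0R/n$. In either case, (9) and (11) give
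$$|d_R(t)-d_R(t')|\le C\sqrt{R\,\omega_R\,\eta r}+C\epsilon_0\sqrt{R/n}.$$
Since $R\,\omega_R\,r=(r/R)^{1/2}$, we obtain
$$|d_R(t)|\le C\sqrt\eta\,(r/R)^{1/4}+C\epsilon_0\sqrt{R/n}.$$
Both terms sum geometrically over $R$.

The largest scale exceeds $n/2$, so its mean is $O(\epsilon_0)$ by (10). Hence $|M_R(t)|\le C\sqrt\eta$ at every scale. The intervals $[i+R,i+4R]$ cover $[i+R_0,-2n]$, and the desired bound holds there.

*Indices near $i$.* Let $t'=\max(t-r^{-2},0)$. Because the conclusion is assumed to fail, $(i-R_0,i+2R_0)$ is intact throughout $[0,t']$. Lemma B.1 gives
$$\sum_{k=i}^{i+R_0-1}s_k(t')^2\le C\eta/R_0 .$$
By (9), the same bound holds at time $t$ with a larger constant. By (11), the oscillation of $y(t)$ on $[i,i+R_0]$ is at most $C\sqrt\eta$. Since $y_{i+R_0}(t)$ is already bounded, the proof is complete. □

### B.3. Completion of the Proof

Suppose that $t^*<\infty$. We first show that $\tau(-3n)=t^*$.

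If not, every good $i$ has $t=\tau(i)<t^*$. The conclusion of Lemma B.2 is impossible for $r=1$, so $D(t-1,t)>\eta$. On the other hand $D\le|\mu|<\eta n$. By continuity there is $r(i)\in(1,n)$ with
$$D(t-r(i)^{-2},t)=\eta\,r(i).$$

Let $i_1$ be the largest good index. Let $i_{j+1}$ be the largest good index not exceeding $i_j-\lceil r(i_j)\rceil$, and stop when there is none. The intervals $(i_j-\lceil r(i_j)\rceil,i_j]$ cover the good indices. By Lemma B.2 and monotonicity of $\tau$, the time windows $[\tau(i_j)-r(i_j)^{-2},\tau(i_j)]$ are disjoint. Therefore
$$\frac n2\le\sum_j\lceil r(i_j)\rceil\le2\sum_jr(i_j)\le\frac{2|\mu|}\eta,$$
which contradicts (12).

The same argument applies after the reflection $\theta\mapsto-\theta$. So all of $[-3n,3n]$ is intact throughout $[0,t^*]$. Lemma B.1 on $[-2n,2n]$ with $R=n$, together with (10) and (11), gives $|y_k(t^*)|\le C\epsilon_0<\delta$ for $|k|\le2n$. This contradicts the definition of $t^*$. □

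## C. Proofs of Theorems 3.3, 3.4 and 3.5

### C.1. Two Geometric Lemmas

**Lemma C.1.** *Fix $\theta\in I$. Suppose that either $\kappa=1$ and $|H'(\theta)|<4|H(\theta)|$, or $\kappa=0$, $\theta\ne0$ and $H'(\theta)=0\ne H(\theta)$. Then there are $c_0,\delta>0$ such that (3) holds, for both $F_*=H$ and $F_*=-H$, at all data sufficiently close to $(\theta,H(\theta),H'(\theta))$.*

*Proof.* Since $W(-\mathbf u,\mathbf v)=W(\mathbf u,\mathbf v)$, it suffices to treat $F_*=H$. Put $\mathbf d=2y\mathbf x+z\mathbf x^\perp$. One quarter of the left side of (3) equals
$$\sum_{i=1}^2d_i^2(2v_i^2+3v_id_i+d_i^2)\qquad(\kappa=0),$$
$$|\mathbf v|^2|\mathbf d|^2+(\mathbf v\cdot\mathbf d)^2+3(\mathbf v\cdot\mathbf d)|\mathbf d|^2+|\mathbf d|^4\qquad(\kappa=1).$$
The quadratic and quartic parts are positive definite. So (3) holds for small and for large $|\mathbf d|$, uniformly over nearby data. By compactness, it remains to check positivity for $y=0$ and $z\ne0$ at the given data.

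For $\kappa=1$ the expression is $z^2(4H^2+2H'^2+3H'z+z^2)$. The bracket has discriminant $H'^2-16H^2<0$.

For $\kappa=0$, scale so that $\mathbf v=\mathbf x$. The expression becomes
$$z^2\big[4x_1^2x_2^2+3x_1x_2(x_1^2-x_2^2)z+(x_1^4+x_2^4)z^2\big].$$
Its discriminant is negative because $9(x_1^2-x_2^2)^2<16(x_1^4+x_2^4)$. □

On the arc write $A=x_1\partial_1h$ and $B=x_2\partial_2h$, so that $2H=A+B$.

**Lemma C.2.** *Suppose that $A>0$ on $I$ and $B>0$ on $I\setminus\{0\}$. There is $c>0$ such that the following holds whenever the largest sample spacing is small enough. Suppose that $F$ has zero loss and that $|F\mp H|<\min(A,B)$ at samples $\theta_\pm$ with $\pm\theta_\pm\ge1/2$. Then $|F(\theta_{k+1})-F(\theta_k)|\ge c$ for some $k$.*

*Proof.* At every sample $2F=\pm A\pm B$. Choose $\alpha\in(0,1/4)$ with $B\le A/2$ on $[-2\alpha,2\alpha]$. Choose $c$ so that $A\ge4c$ on $I$ and $B\ge2c$ for $|\theta|\ge\alpha$. Suppose that all increments of $F$ are smaller than $c$.

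At samples $\theta_k\ge\alpha$, the difference $H-F$ is either zero or at least $2c$. It is zero at $\theta_+$, and its increments are smaller than $2c$ for fine samples. So $F=H$ at all these samples. Likewise $F=-H$ at all samples $\theta_k\le-\alpha$.

Thus $F$ changes sign among the samples in $[-2\alpha,2\alpha]$. At these samples $|F|\ge A/4\ge c$, a contradiction. □

An increment of size $c$ on one cell forces $|F'|\ge c'N$ somewhere. Since $\operatorname{tr}(g_f-g_h)=|\nabla f|^2-|\nabla h|^2$, this gives the required error of order $N^2$, in a diagonal entry. Hölder's inequality on the same cell gives $\int_IW\ge c''N^3$ for large $N$. It therefore suffices to produce such an increment.

In Theorems 3.3 and 3.4 the density is symmetric and $N$ is even. Hence $0$ is not a sample, and the samples are nondegenerate.

### C.2. Proof of Theorem 3.3

*Step 1: the kernel at two points.* First consider (2) with only the two samples $\mathbf x_\pm=\mathbf x(\pm\pi/3)$, started at $\Gamma$. Put $\mathbf v=\mathbf x_+$ and
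$$\mathbf a=\nabla f(\mathbf x_+)/\Lambda,\qquad \mathbf b=\operatorname{diag}(-1,1)\nabla f(\mathbf x_-)/\Lambda,\qquad \mathbf U=(\mathbf a,\mathbf b).$$
We show that, almost surely, $\mathbf U\to\pm(\mathbf v,\mathbf v)$ for all large $\Lambda$. This means that $\nabla f$ tends to $\nabla h$ at one sample and to $-\nabla h$ at the other.

Let $\Sigma=\mathbb E[\mathbf w\mathbf w^\top\mathbb I_{\{\mathbf w\cdot\mathbf x\ge0,\ \mathbf w\cdot\mathbf x'\ge0\}}]$. By definition,
$$\mathbf G(\mathbf x,\mathbf x')=4\big[(\mathbf x^\top\Sigma\mathbf x')\mathbf I+\mathbf x'\mathbf x^\top\Sigma+\Sigma\mathbf x'\mathbf x^\top+(\mathbf x\cdot\mathbf x')\Sigma\big].$$
For equal points $\Sigma=\mathbf I/2$. For the pair $\mathbf x_+,\mathbf x_-$ we have $\Sigma=\operatorname{diag}(\frac16+\frac\omega4,\frac16-\frac\omega4)$, where $\omega=\sqrt3/\pi\in(0.551,0.552)$. The Gram matrix in the variables $\mathbf U$ is therefore
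$$\mathbf S=\begin{pmatrix}\mathbf G_0&\mathbf E\\\mathbf E&\mathbf G_0\end{pmatrix},\qquad \mathbf G_0=\begin{pmatrix}5&\sqrt3\\\sqrt3&7\end{pmatrix},\qquad \mathbf E=\begin{pmatrix}\frac13-\omega&\frac1{\sqrt3}\\\frac1{\sqrt3}&3\omega-\frac53\end{pmatrix}.$$
After rescaling time,
$$\dot{\mathbf U}=-\tfrac14\mathbf S\,\nabla\big(W(\mathbf a,\mathbf v)+W(\mathbf b,\mathbf v)\big),\qquad \mathbf U(0)=\mathbf U_0/\Lambda,$$
where $\mathbf U_0$ has a density and does not depend on $\Lambda$.

The function $\frac14W(\mathbf a,\mathbf v)$ is the sum of a constant, $-\frac12\mathbf a^\top\mathbf M\mathbf a$, and a convex homogeneous quartic. Here $\mathbf M=\operatorname{diag}(\frac14,\frac34)$ if $\kappa=0$, and $\mathbf M=\mathbf v\mathbf v^\top$ if $\kappa=1$. The linearization $\mathbf A$ at the origin is self-adjoint for the inner product $\mathbf S^{-1}$. It acts as $(\mathbf G_0\pm\mathbf E)\mathbf M$ on $\{\mathbf b=\pm\mathbf a\}$.

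For $\kappa=1$, its nonzero eigenvalues are $8\pm(2\omega-\frac23)$. For $\kappa=0$, in the coordinates $\xi_i=a_i/v_i$, the two blocks are
$$\mathbf A_+=\begin{pmatrix}\frac43-\frac\omega4&3\\\frac13&4+\frac{9\omega}4\end{pmatrix},\qquad \mathbf A_-=\begin{pmatrix}\frac76+\frac\omega4&\frac32\\\frac16&\frac{13}2-\frac{9\omega}4\end{pmatrix}.$$
All diagonal entries are below $5.4$, and
$$\det(5.4\,\mathbf I-\mathbf A_+)<-0.3,\qquad\det(5.4\,\mathbf I-\mathbf A_-)>0.3 .$$
So for both losses the top eigenvalue $\lambda_*$ is simple and positive, and its eigenvector $\boldsymbol\varphi$ lies in $\{\mathbf b=\mathbf a\}$.

*Step 2: leaving the origin.* Use the norm defined by $\mathbf S^{-1}$. Convexity of the quartic gives, for any two solutions and $t\ge t'$,
$$|\mathbf U(t)-\tilde{\mathbf U}(t)|\le e^{\lambda_*(t-t')}|\mathbf U(t')-\tilde{\mathbf U}(t')|. \tag{14}$$
Comparison with the zero solution and Duhamel's formula then give
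$$|\mathbf U(t)-e^{t\mathbf A}\mathbf U(0)|\le C\big(e^{\lambda_*t}|\mathbf U(0)|\big)^3.$$
Almost surely $\mathbf U_0$ has a nonzero component $c\boldsymbol\varphi$. Shift time by $\lambda_*^{-1}\log\Lambda$. Along any sequence $\Lambda\to\infty$, a subsequence of the shifted solutions converges locally uniformly to a solution on $\mathbb R$ with
$$\mathbf U_\infty(t)=ce^{\lambda_*t}\boldsymbol\varphi+O(e^{3\lambda_*t})\qquad(t\to-\infty).$$
Exchanging $\mathbf a$ and $\mathbf b$ gives a solution with the same expansion. By (14) with $t'\to-\infty$, the two coincide. Hence $\mathbf a=\mathbf b$ along $\mathbf U_\infty$.

If $\kappa=1$, the limit of $\mathbf U_\infty$ is a critical point with smaller loss than the origin. It must be $\pm(\mathbf v,\mathbf v)$.

If $\kappa=0$, the equation is $\dot\xi=\mathbf A_+(\xi_1-\xi_1^3,\ \xi_2-\xi_2^3)^\top$. Since $\lambda_*>5.4$, the eigenvector satisfies $0<\xi_1<\xi_2$ up to sign. Thus, up to sign, the trajectory starts in the triangle $0<\xi_1<\xi_2<1$, where both coordinates increase. It cannot leave through the diagonal, because the second row sum of $\mathbf A_+$ exceeds the first.

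If it stays in the triangle, it converges to $(1,1)$. Otherwise it reaches $\xi_2=1$ with $0<\xi_1\le1$, where $W<1/16$. Since $W\ge1/16$ on both axes, it remains in the open quadrant and again converges to $(1,1)$.

The basins of $\pm(\mathbf v,\mathbf v)$ are open, so the claim of Step 1 follows. Fix any $\Lambda$ so large that the two-point flow has one of these limits with probability greater than $1-\varepsilon/4$.

*Step 3: many samples.* Apply Lemma C.1 at $\pm\pi/3$, and decrease $\delta$ so that $\delta<\min(A,B)$ near these points. Let $\epsilon_0$ be given by Theorem 3.6.

For small $\beta>0$ put $J_\pm=[\pm\pi/3-\beta,\pm\pi/3+\beta]$. Let $\rho$ be the mixture of the uniform densities on $J_-\cup J_+$ and on $I$, with weights $1-\beta$ and $\beta$. For large $N$, each of $J_\pm$ contains $10n+1$ consecutive equally spaced samples, with $n=\lfloor N/30\rfloor$.

In the time variable $Nt$, the right side of (2) is an integral against the empirical measure of the samples. As $\beta\to0$ and $N\to\infty$, this measure converges weakly to $\frac12(\delta_{\pi/3}+\delta_{-\pi/3})$. The kernel is continuous and $\nabla W$ is locally Lipschitz. By Gronwall's inequality, the profiles converge in $C^1(I)$ to those of the two-point flow, on bounded time intervals.

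On the event of Step 2, choose a time at which the two-point flow is sufficiently close to its limit. For all small $\beta$ and large $N$, the $N$-point flow at that time satisfies, up to a global sign,
$$L\le\epsilon_0^2n,\qquad\|F\mp H\|_{C^1(J_\pm)}\le\epsilon_0 .$$
We can therefore fix deterministic $\beta$ and $N_0$ such that, for every $N\ge N_0$, these inequalities hold at some time with probability greater than $1-\varepsilon/2$.

Apply Theorem 3.6 from that time on, in both blocks. By Lemmas A.2 and C.2, with probability greater than $1-\varepsilon/2$ the flow from $\Gamma$ converges to a zero with an increment of fixed size. The union of the basins of these zeros is open. Lemmas A.1 and A.3 now give the result for gradient descent. □

### C.3. Proof of Theorem 3.4

On the arc,
$$H=\sin^2\theta\cos^2\theta+\zeta,\qquad A=2x_1^2(x_2^4+\zeta),\qquad B=2x_2^2(x_1^4+\zeta).$$
At $\pm\pi/4$ we have $H'=0$ and $H\ge1/4$. Lemma C.1 gives intervals $J_\pm$ around these points, and constants $c_0,\delta$, for which (3) holds for all small $\zeta\ge0$. Shrink them so that $|\theta|\ge1/2$ and $\delta\le\frac12\min(A,B)$ on $J_\pm$, again uniformly in $\zeta$. For large $N$, each $J_\pm$ contains a block with $n=\lfloor c_1N\rfloor$, where $c_1>0$ does not depend on $\zeta$.

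The function $\tilde F=\operatorname{sgn}(\theta)\sin^2\theta\cos^2\theta$ belongs to $C^1(I)$. If $\|F^0-\tilde F\|_{C^1}<\zeta$, then
$$L(0)\le C\zeta^2N,\qquad\|F^0\mp H\|_{C^1(J_\pm)}\le C\zeta .$$
For sufficiently small $\zeta$, Theorem 3.6 applies in both blocks. By Lemma C.2, whenever the flow converges to a zero, that zero has an increment of fixed size.

The condition on $F^0$ defines a nonempty open subset of $\mathcal H^2(I)$ that does not depend on $N$. By Lemma A.1, its probability is at least some $2p>0$ for all large $m$. Lemma A.3, with parameter $\min(p,\delta)$, proves the first assertion.

On the same event, $|F^j\mp H|<2\delta\le H$ at the centers of the two blocks, for every $j$. So $F^j$ vanishes somewhere between them. At that point $\mathbf x^\top(g_{f^j}-g_h)\mathbf x=-4H^2\le-4\zeta^2$. □

### C.4. Proof of Theorem 3.5

By Lemma C.1 there is a closed interval $J\subset I$ on which $H\ne0$ and (3) holds for $\pm H$, with $\delta<\min_J|H|$. Divide $J$ into consecutive thirds $J_-,J_0,J_+$. Choose $\tilde F\in C^1(I)$ equal to $-H$ on the left of $J_0$ and to $H$ on its right.

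Let $\rho$ be proportional to $\beta\in(0,1)$ on $J_0$ and to $1$ elsewhere. For large $N$, each of $J_\pm$ contains an equally spaced block with $n=\lfloor c_1N\rfloor$, where $c_1>0$ does not depend on $\beta$. If $\|F^0-\tilde F\|_{C^1}<\beta$, then $L(0)\le C(\beta N+1)$. For a small fixed $\beta$ and all large $N$, Theorem 3.6 applies in both blocks.

At a zero of the loss with $\kappa=1$, every $F(\theta_k)$ equals $\pm H(\theta_k)$. Both signs occur in $J$, so some increment is at least $2\min_J|H|$. The condition on $F^0$ is open, nonempty and independent of $N$, so Lemmas A.1 and A.3 complete the proof. □
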